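# The Price of Independence in Concurrent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In concurrent reinforcement learning, $G$ agents share their data while exploring a common environment. Most algorithms let the agents draw their policies independently, and it has been argued that efficient exploration requires correlating these draws. We determine how much any such coordination can be worth. Every coordinated team can be replaced by an independent one whose regret, in every environment and after any number of episodes, is larger by at most an explicit factor $\kappa_G=\log^* G+O(1)$. This factor is exactly optimal for every $G$. Observation noise makes the price bounded in $G$: for Gaussian bandits with signal-to-noise ratio $D$ it equals $\log^*\min\{G,D\}+O(1)$. The proof fabricates the observations that independent agents miss, then cancels the resulting bias exactly. When agents can react to each other within an episode, the answer is very different. Independence can then slow learning by a factor of about $G^G/G!$, and by no more.

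## 1 Introduction

A team of learning agents wastes effort when several of its members run the same experiment. In concurrent reinforcement learning (Silver et al., 2013), the usual remedy is randomization. The agents compute one distribution over policies from their shared data, and each draws from it independently (Dimakopoulou & Van Roy, 2018; Kandasamy et al., 2018). Independent draws still collide. Ali Taïga et al. (2022) therefore proposed to correlate them, and reported about 40% less regret on Gaussian bandits and on a binary tree. They argued that coordination is crucial for exploration and left its mathematical analysis open. Cisneros-Velarde et al. (2023) likewise asked when coordinated exploration provably beats giving every agent the same policy.

Existing regret bounds do not settle the question. Analyses of concurrent posterior sampling typically use only the marginal law of each draw, so they cannot distinguish two couplings. Minimax rates describe the hardest problems in a class and leave room for large gains on the others. What is needed is a comparison, problem by problem, between the best coordinated team and the best independent one.

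We give this comparison, with matching upper and lower bounds.

- **Arbitrary environments.** The largest possible ratio of regrets is exactly an occupancy constant $\kappa_G$, which grows like the iterated logarithm of $G$ (Theorem 1). The upper bound is a black-box reduction, so it holds under any form of function approximation.
- **Noisy environments.** The ratio is bounded independently of the numbers of agents, states and actions (Theorem 3). For Gaussian bandits we find it up to an additive constant (Theorem 2). We also find how many independent agents can replace $G$ coordinated ones with no delay (Theorem 4).
- **Coordination within an episode.** Here coordination can be exponentially valuable, and we find the worst-case slowdown to within one episode (Theorem 5).

## 2 Problem Formulation

An environment $M$ is an episodic Markov decision process (MDP) with finitely many states and actions, horizon $H$, and integrable rewards. Rewards and transitions may depend on the step. Agents use a finite set of policies that contains all deterministic Markov policies. We write $P^M_\pi$ for the law of the trajectory of $\pi$, rewards included, and
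$$\Delta^M(\pi)=V^{M,*}-V^{M,\pi}\ge 0$$
for its gap. A bandit has one state and $H=1$, and its policies are its arms.

In episode $k$, agent $g\in[G]$ follows a policy $\pi_k^g$. Given the policies, the trajectories are independent. Until Section 5, policies and trajectories are shared at the end of each episode.

**Definition 1.** A *coordinated team* chooses $(\pi_k^1,\dots,\pi_k^G)$ as an arbitrary randomized function of the history. An *independent team* chooses one distribution $p_k$ over policies as an arbitrary randomized function of the history, and its agents draw their policies i.i.d. from $p_k$.

Concurrent posterior sampling with independent samples is an independent team. The CoordTS algorithm of Ali Taïga et al. (2022) is a coordinated team. So is their CoordRLSVI when the dynamics are known and deterministic, as in their experiment. We allow independent agents to draw labelled policies. This adds no power, because a label can be sampled afterwards from its conditional law given the policy.

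The regret of a team $\mathbb A$ is
$$\mathrm{Regret}(K,\mathbb A,M)=\mathbb E\sum_{k=1}^K\sum_{g=1}^G\Delta^M(\pi_k^g),$$
and $\mathrm{BayesRegret}(K,\mathbb A,\phi)$ is its average over $M\sim\phi$. The *price of independence* is
$$\rho(G)=\sup_{K,\phi}\ \frac{\inf_{\mathbb B\text{ independent}}\mathrm{BayesRegret}(K,\mathbb B,\phi)}{\inf_{\mathbb A\text{ coordinated}}\mathrm{BayesRegret}(K,\mathbb A,\phi)},\tag{1}$$
with $0/0=1$. Independent teams are a special case of coordinated ones, so the ratio is at least 1.

A team *emulates* $\mathbb A$ on a class of environments if it builds from its own data a *virtual history* that has the law of the history of $\mathbb A$ in every environment of the class.

Let $T_0=1$ and $T_{j+1}=e^{T_j}$, and define $\log^*x=\min\{j:T_j\ge x\}$. The symbols $C$, $c$ and $O(1)$ refer to absolute constants.

## 3 How much can a team gain from coordination?

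### 3.1 Emulating a coordinated team

Consider $G$ empty slots. In each round, make $G$ independent uniform draws among the slots that were empty at the start of the round, and fill every slot drawn. Let $U_t$ be the number of empty slots after $t$ rounds, and set
$$\kappa_G=\mathbb E\min\{t:U_t=0\}.$$
For example, $\kappa_1=1$, $\kappa_2=3/2$ and $\kappa_3=65/36$. Algorithm 1 uses this process to collect the trajectories that a coordinated team asks for.

> **Algorithm 1: Emulation by filling**
>
> For each virtual episode:
> 1. Obtain $(\pi^1,\dots,\pi^G)$ from $\mathbb A$ and mark all $G$ slots empty.
> 2. While some slot is empty, play a real episode. Each agent independently draws a uniform empty slot $g$ and follows $\pi^g$. A slot that is drawn is filled with the trajectory of the first agent that drew it.
> 3. Return the $G$ stored trajectories to $\mathbb A$.

The process accelerates because the whole team works on ever fewer slots. As $G\to\infty$, the empty fractions after one, two and three rounds tend to about $0.37$, $0.024$ and $3\cdot10^{-20}$.

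**Lemma 1.** *Let $x\ge1$.*

*(a) The expected number of rounds until $U_t\le G/x$ is at most $\log^*x+3$.*

*(b) If $x\le\sqrt G$ and $t=\log^*x-3\ge0$, then $\mathbb P(U_t\ge G/x)\ge1-4/\sqrt G$.*

*Consequently $\log^*G-C\le\kappa_G\le\log^*G+4$.*

Appendix B contains every proof.

### 3.2 The exact price

No other way of drawing independently fills the slots faster.

**Lemma 2.** *Mark $u$ items and make $n$ i.i.d. draws from any distribution, which may also charge unmarked items. The number of marked items never drawn is stochastically smallest when the distribution is uniform on the marked items.*

*In particular, suppose $G$ items are marked and each round makes $G$ i.i.d. draws from an adaptively chosen distribution. Then the number of undrawn marked items can be coupled to be at least $U_t$ after every round $t$.*

**Theorem 1.** *For every $G$, $\rho(G)=\kappa_G$. More precisely:*

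*(i) For every coordinated team $\mathbb A$, Algorithm 1 defines an independent team $\mathbb B$ such that, for all $M$ and $K$,*
$$\mathrm{Regret}(K,\mathbb B,M)\le\kappa_G\,\mathrm{Regret}(K,\mathbb A,M).$$

*(ii) For every $\eta>0$ and $K\ge G$, there is a prior on deterministic MDPs, with transitions independent across states, under which some coordinated team has Bayesian regret at most $G$ and every independent team has Bayesian regret at least $(\kappa_G-\eta)G$.*

Part (i) holds in each environment separately. Any Bayesian, minimax or instance-dependent bound on the expected regret of a coordinated team therefore transfers to an independent team.

## 4 Bandits with Gaussian rewards and other noisy environments

Algorithm 1 waits for the last empty slot, and without noise it has to. We now show that noise lets a team leave a constant fraction of the slots empty and still emulate *exactly*.

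For $D\ge1$, let $\rho(G,D)$ be the supremum in (1) over priors on bandits with finitely many arms, unit-variance Gaussian rewards, and means in $[-D,D]$.

**Theorem 2.** *Uniformly in $G$ and $D$,*
$$\rho(G,D)=\log^*\min\{G,D\}+O(1).$$
*The upper bound holds in each environment separately.*

### 4.1 Emulation with missing trajectories

Suppose that a slot whose trajectory should have law $P$ is skipped with probability $\delta$, and is then filled with a sample from a known law $Q$. This biases its law by $\delta(Q-P)$. To cancel the bias, we would like to reject a real sample $y$ at rate $\delta\,\frac{dQ}{dP}(y)$ and replace it by a fresh one. The density ratio is unknown, so it must be estimated without bias. The following index measures the cost of doing that.

**Definition 2.** A class $\mathcal M$ has *index at most* $\Lambda\ge1$ if there are countably many weights $a_j\ge0$ and integers $n_j\ge0$, with $\sum_ja_j(n_j+1)\le\Lambda$, for which the following holds. For each policy $\pi$ there are a law $Q_\pi$ and measurable functions $\psi_{\pi,j}$ with values in $[-1,1]$ such that, for every $M\in\mathcal M$, we have $Q_\pi\ll P_\pi^M$ and
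$$\frac{dQ_\pi}{dP_\pi^M}(y)=\sum_ja_j\,\mathbb E\,\psi_{\pi,j}(y,Y_1,\dots,Y_{n_j}),\qquad Y_1,Y_2,\ldots\overset{\text{i.i.d.}}{\sim}P_\pi^M.\tag{2}$$

**Lemma 3.** *(a) Suppose each policy has a known trajectory whose probability is at least $\varepsilon$ in every $M\in\mathcal M$. Then $\mathcal M$ has index at most $C\varepsilon^{-5}$.*

*(b) Unit-variance Gaussian bandits with means in $[-D,D]$ have index at most $e^{CD^2}$.*

Two obstacles remain. First, the estimators in (2) can be negative, so they are not rejection probabilities. We use them instead to tilt a fair choice between two real samples. Second, the correction needs extra samples, which independent agents may again fail to collect. We therefore make corrections optional. A slot that receives too few extra samples keeps its original sample, and corrections are attempted more often to compensate.

For $\delta\le1/(8\Lambda)$, put
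$$s_j=\mathbb P\big(\mathrm{Poisson}(2n_j+2)\ge n_j+1\big),\qquad r_j=\frac{2\delta a_j}{(1-\delta)s_j}.\tag{3}$$
Chebyshev's inequality gives $1-s_j\le(2n_j+2)/(n_j+2)^2\le1/2$. Hence $\sum_jr_j\le4\delta\Lambda/(1-\delta)\le1$.

> **Algorithm 2: Emulation by fabrication and correction**
>
> Set $\delta=1/(8\Lambda)$. For each virtual episode, obtain $(\pi^1,\dots,\pi^G)$ from $\mathbb A$ and proceed as follows.
> 1. Draw $B\sim\mathrm{Binomial}(G,\delta)$. Run step 2 of Algorithm 1 for at least one episode, until at most $B$ slots are empty. Order the filled slots by episode and then by agent. *Keep* the first $G-B$, with their trajectories $Y^g$, and *skip* all other slots.
> 2. Each kept slot independently takes level $j$ with probability $r_j$, and no level otherwise. Set $\lambda_g=2n_j+2$ if slot $g$ has level $j$, and $\lambda_g=0$ for all other slots.
> 3. Draw $N\sim\mathrm{Poisson}(\sum_g\lambda_g)$. Play $\lceil N/G\rceil$ episodes in which agents draw slot $g$ with probability proportional to $\lambda_g$. The first $N$ draws supply the *extra* trajectories.
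> 4. Return one trajectory per slot to $\mathbb A$:
>    - A skipped slot returns a sample from $Q_{\pi^g}$.
>    - A slot of level $j$ with at least $n_j+1$ extra trajectories calls the first ones $Y',Y_1,\dots,Y_{n_j}$. It returns $Y'$ with probability $\frac12+\frac12\psi_{\pi^g,j}(Y^g,Y_1,\dots,Y_{n_j})$, and $Y^g$ otherwise.
>    - Every other slot returns $Y^g$.

### 4.2 Analysis

**Lemma 4.** *In every $M\in\mathcal M$, given the virtual history and the requested policies, the trajectories returned by Algorithm 2 are independent, with laws $P^M_{\pi^1},\dots,P^M_{\pi^G}$.*

Exactness matters here. An error of fixed size in each slot would accumulate over the $G$ slots.

**Theorem 3.** *Let $\mathcal M$ have index at most $\Lambda$. For every $G$ and every coordinated team $\mathbb A$, Algorithm 2 defines an independent team $\mathbb B$ such that, for all $M\in\mathcal M$ and all $K$,*
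$$\mathrm{Regret}(K,\mathbb B,M)\le(\log^*\Lambda+C)\,\mathrm{Regret}(K,\mathbb A,M).$$

For Bernoulli bandits with means at most $1/2$, coordination is thus worth at most a universal constant, whatever the prior and the team size. Suppose next that each state-action pair of an MDP has a known outcome (reward and next state) of probability at least $\varepsilon$, and that the initial state is fixed. Then Lemma 3(a) applies with $\varepsilon^H$, and coordination is worth at most $\log^*(H/\varepsilon)+C$.

### 4.3 Paying with agents instead of episodes

One may prefer a larger team to a slower one. Let $m(G,D,K,\eta)$ be the least number of independent agents that can emulate every coordinated team of $G$ agents, on the bandits of Theorem 2, under two requirements:

- Virtual episode $k$ is produced by the end of real episode $k$.
- The law of the first $K$ virtual episodes is correct to within $\eta\le1/2$ in total variation.

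**Theorem 4.** *We have*
$$m(G,D,K,\eta)\le CG\big(\min\{\log G,D^2\}+\log(K/\eta)\big).$$
*If $G,D\ge C$, then $m(G,D,K,\eta)\ge cG\min\{\log G,D^2\}$.*

## 5 Coordination within an episode

We now let agents share data after every step. A *real-time coordinated team* chooses the $G$ actions of each step jointly, using all data so far. A *real-time independent team* uses the same data to publish one map from an agent's current-episode trajectory to a distribution over actions. The agents then draw independently. Both kinds of team have the same information and differ only in whether they can correlate their draws. Regret is $KG\,V^{M,*}$ minus the expected total reward.

**Theorem 5.** *(i) Every real-time coordinated team can be emulated, in all environments, by a real-time independent team that uses on average $G^G/G!$ episodes per virtual episode.*

*(ii) For every $\eta>0$, there are $K$ and a prior on MDPs with $H=3$ under which a real-time coordinated team has zero regret, while every real-time independent team has Bayesian regret at least $G\,(G^G/G!-1-\eta)$.*

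In (ii), the first episode of the coordinated team identifies an optimal policy. An emulator that reproduces this episode in $\ell$ episodes on average therefore yields regret at most $G\ell$. So the factor $G^G/G!\sim e^G/\sqrt{2\pi G}$ in (i) cannot be lowered by more than 1.

## 6 Discussion

Correlating policies at the start of an episode does help, but never by more than $\kappa_G$. Under a fixed level of noise it helps by at most a constant. A larger gain over the best independent team requires coordinating during the episode, on what the agents have just seen.

Our results have three limits. They compare coordination with the best independent team, which need not be independent Thompson sampling, so they do not bound the effect of changing the coupling inside one fixed algorithm. The lower bound of Theorem 2 uses correlated arms, and we do not know the price for bandits with independent arms. Finally, Theorem 5(ii) uses very large state and action spaces, and the value of real-time coordination in small MDPs is not settled here.

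## Appendix A Related Work

**Concurrent exploration.** Regret bounds for independently randomized agents are known for Gaussian process bandits (Kandasamy et al., 2018; Takeno & Iwazaki, 2026) and for randomized value iteration (Chen et al., 2025). Cisneros-Velarde et al. (2023) show that one common policy is nearly minimax optimal for reward-free exploration in linear MDPs. Barnea et al. (2026) study the trade-off between agents and phases. Correlated sampling was proposed by Ali Taïga et al. (2022) and, through determinantal processes, by Nava et al. (2022). These works concern particular algorithms or worst-case rates. To our knowledge, the ratio (1) has not been determined before.

**The cost of not coordinating.** The closest comparison is that of Fraigniaud et al. (2019). They show that non-coordinating agents searching for a hidden treasure lose only a constant factor. For monotone submodular objectives, the correlation gap bounds the loss from independent sampling by $e/(e-1)$ (Agrawal et al., 2010). The value of information need not be submodular, and Theorem 1 shows that no constant bound holds for learning in general. For one agent and independent arms, Sellke & Valiant (2026) compare Thompson sampling with every other policy, prior by prior, in number of mistakes.

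**Load balancing.** The $\log^*$ rate obtained by concentrating all resources on the remaining tasks is known from parallel hashing and balls-into-bins processes. See Lenzen & Wattenhofer (2011) and the references there. Lemma 1 is an instance of this phenomenon, and Lemma 2 is a standard majorization argument. We prove both in the form needed here.

**Exact simulation.** Transforming samples of an unknown law without error is the subject of Bernoulli factories (Keane & O'Brien, 1994; Nacu & Peres, 2005). A factory can ask for as many samples as it needs, whereas our emulator must work with those that happen to arrive. Lemma 3 uses the Poisson estimator (see Beskos et al., 2006), and the random levels follow the debiasing idea of Rhee & Glynn (2015). Sabato & Hess (2016) use rejection sampling to emulate pool-based learners on a stream, also at exponential cost. Theorem 5(ii) uses an additive form of secret sharing (Shamir, 1979).

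## Appendix B Proofs

### Proof of Lemma 1

Given $U_t=u\ge1$, the variable $U_{t+1}$ has mean $\mu=u(1-1/u)^G$. It is a sum of pairwise negatively correlated indicators, so its variance is at most $\mu$. Thus
$$\mu\le ue^{-G/u},\qquad \mu\ge ue^{-2G/u}\ \text{ if }u\ge2,\qquad \mathbb P(U_{t+1}<\mu/2\mid U_t=u)\le4/\mu.\tag{4}$$

(a) By (4), $\mathbb EU_t\le Ge^{-t}$. By Markov's inequality, the expected time to reach $U_t\le G/T_1$ is at most $1+\sum_{t\ge1}e^{1-t}<2.6$.

If $U_t\le G/T_j$ with $j\ge1$, then $\mu\le G/(T_jT_{j+1})$. So $U_{t+1}\le G/T_{j+1}$ with probability at least $1-1/T_j$. Since $U_t$ never increases, passing from $G/T_j$ to $G/T_{j+1}$ takes at most $1+1/(T_j-1)$ rounds on average. As $\sum_{j\ge1}1/(T_j-1)<0.7$, the expected time to reach $G/T_J$ is at most $J+3$. Take $J=\log^*x$.

(b) Let $b_0=1$ and $b_{s+1}=e^{3b_s}$. We have $6b_s\le T_{s+2}$ by induction, because $6\le T_2$ and $6e^{3b}\le e^{6b}$ for $b\ge1$. Hence $b_t\le T_{t+2}<x\le\sqrt G$.

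Suppose $s<t$ and $U_s\ge G/b_s$. Then $U_s\ge\sqrt G\ge2$, and (4) gives
$$\mu\ge(G/b_s)e^{-2b_s}\ge2G/b_{s+1}.$$
So $U_{s+1}<G/b_{s+1}$ has conditional probability at most $2b_{s+1}/G$. The $b_s$ at least double at each step, so these probabilities sum to at most $4b_t/G\le4/\sqrt G$.

For the last claim, apply (a) with $x=G$ and note that a single empty slot is filled in one round. For the lower bound, apply (b) with $x=\sqrt G$ and use $\log^*\sqrt G\ge\log^*G-1$. ∎

### Proof of Lemma 2

Moving mass from unmarked items to a marked item can only reduce the number undrawn. So assume that all mass is on marked items.

Fix two of them, with masses in the ratio $\alpha:(1-\alpha)$. Condition on which draws land in the pair and on the values of all other draws. If $l\ge1$ draws land in the pair, then one of its items is certainly drawn. Both are drawn with probability $1-\alpha^l-(1-\alpha)^l$, which is largest at $\alpha=1/2$. Averaging two masses therefore stochastically reduces the number undrawn. Repeatedly averaging the largest and smallest masses converges to the uniform distribution, and the first claim follows by continuity.

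The second claim follows by induction on $t$. If at least $U_t$ marked items are undrawn, apply the first claim to exactly $U_t$ of them and couple the next round accordingly. ∎

### Proof of Theorem 1

(i) The slot draws of Algorithm 1 do not depend on any trajectory. Hence the stored trajectories are independent with laws $P^M_{\pi^g}$, and the virtual history has the law of the history of $\mathbb A$.

Let $N_k^g$ be the number of real plays of slot $g$ during virtual episode $k$. These counts are independent of the requested policies. They are exchangeable in $g$, and their sum has mean $G\kappa_G$. So $\mathbb EN_k^g=\kappa_G$.

Every virtual episode uses at least one real episode, and gaps are nonnegative. Therefore, with $\pi_k^g$ denoting the virtual policies,
$$\mathrm{Regret}(K,\mathbb B,M)\le\mathbb E\sum_{k=1}^K\sum_{g=1}^GN_k^g\,\Delta^M(\pi_k^g)=\kappa_G\,\mathrm{Regret}(K,\mathbb A,M).\tag{5}$$

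(ii) We use a combination lock with $q\ge G$ actions and $H=G+1$. Its digits $\theta_1,\dots,\theta_G$ are independent and uniform on $[q]$.

- From the initial state, action $a$ leads to lock state $\min\{a,G\}$.
- In lock state $i$, action $\theta_i$ leads to lock state $i+1$, or to a sink if $i=G$. Any other action leads to an absorbing state that displays $\theta_i$.
- The only reward is 1, paid for playing $\theta_G$ in lock state $G$ at step $H$.

An agent is rewarded only if it passes through all $G$ lock states, and the optimal value is 1. A coordinated team sends agent $i$ to lock state $i$ in the first episode. It learns every digit, so its regret is at most $G$.

Fix an independent team. Call a lock state *new* if nobody visited it in an earlier episode. Consider a modified run in which an agent in a new lock state is always sent to the display state, even if it plays the right digit. Here and below, a team's rule is extended arbitrarily to impossible histories.

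In the modified run, the digits of new states are uniform given the past, and each agent meets at most one new state per episode. Let $E$ be the event that some agent plays the right digit in a new state during the first $K$ episodes. Then $\mathbb P(E)\le KG/q$. Off $E$, the real and modified runs coincide.

The new state that an agent meets, if any, is a function of its policy and of the digits already known. These states are therefore i.i.d. across agents, given the past and $p_k$. Let $\tau$ be the first episode of the modified run after which no state is new. The filling process ends within $G\le K$ rounds, so Lemma 2 gives $\mathbb E\min\{\tau,K\}\ge\kappa_G$.

Off $E$, no reward is paid in episodes $1,\dots,\min\{\tau,K\}$. The Bayesian regret is thus at least $G(\kappa_G-K^2G/q)$. Take $q$ large. ∎

### Proof of Lemma 3

We first prove a general statement. Suppose that for each policy there is a $\{0,1\}$-valued statistic $Z$ of the trajectory such that, for all $M\in\mathcal M$,
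$$\frac{dQ_\pi}{dP^M_\pi}(y)=h(y,z),\qquad z=\mathbb E_{P^M_\pi}Z.$$
Suppose also that $h(y,\cdot)$ is $2\pi$-periodic and $C^4$, with $|h|\le L$ and $|\partial_z^4h|\le L$. We claim that the index is at most $22L$.

Expand $h(y,z)=\sum_{k\in\mathbb Z}c_k(y)e^{ikz}$. Integration by parts gives
$$|c_k(y)|\le L_k:=L/\max\{1,k^4\}.$$
Put $\nu_k=1+k^2$ and $\beta_k=\sqrt{1+k^2/\nu_k^2}$. The exponential series and the independence of the $Y_l$ give
$$e^{ikz}=\sum_{n\ge0}e^{-\nu_k}\frac{\nu_k^n}{n!}\Big(1+\frac{ikz}{\nu_k}\Big)^n=\sum_{n\ge0}e^{-\nu_k}\frac{\nu_k^n}{n!}\,\mathbb E\prod_{l=1}^n\Big(1+\frac{ikZ(Y_l)}{\nu_k}\Big).$$
The product has modulus at most $\beta_k^n$. For $j=(k,n)$, set $n_j=n$ and
$$a_j=L_ke^{-\nu_k}\frac{(\nu_k\beta_k)^n}{n!},\qquad \psi_{\pi,j}=\frac{1}{L_k\beta_k^n}\,\mathrm{Re}\Big[c_k(y)\prod_{l=1}^n\Big(1+\frac{ikZ(Y_l)}{\nu_k}\Big)\Big].$$
Then $|\psi_{\pi,j}|\le1$, and the weights do not depend on $\pi$. Since $\nu_k(\beta_k-1)\le k^2/(2\nu_k)\le1/2$,
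$$\sum_ja_j(n_j+1)=\sum_kL_ke^{\nu_k(\beta_k-1)}(1+\nu_k\beta_k)\le\sqrt e\sum_kL_k(k^2+3)\le22L.$$
The double series converges absolutely, so (2) holds. This proves the claim.

Now fix a smooth function $\chi$ equal to 0 on $(-\infty,1/2]$ and to 1 on $[1,\infty)$. The two functions $h(y,\cdot)$ below have compact support in $(0,2\pi)$, and we extend them periodically.

(a) Let $y_\pi$ be the known trajectory. Let $Q_\pi$ be the point mass at $y_\pi$, and let $Z$ be the indicator of $y_\pi$. Then $z\in[\varepsilon,1]$, and we can take
$$h(y,z)=\mathbb 1\{y=y_\pi\}\,\chi(z/\varepsilon)\,\chi(2-z)/z.$$
Leibniz's rule gives $L\le C\varepsilon^{-5}$.

(b) Let $Q_\pi$ be uniform on $[0,1]$ and let $Z(y)=\mathbb 1\{y>0\}$. Write $\Phi$ for the standard normal distribution function and put $\varepsilon=\Phi(-D)$. An arm of mean $\mu$ has $z=\Phi(\mu)\in[\varepsilon,1-\varepsilon]$. We can take
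$$h(y,z)=\mathbb 1\{0\le y\le1\}\,\chi\Big(\frac z\varepsilon\Big)\chi\Big(\frac{1-z}\varepsilon\Big)\sqrt{2\pi}\,e^{(y-\Phi^{-1}(z))^2/2}.$$
On its support, $\mu=\Phi^{-1}(z)$ satisfies $|\mu|\le D+1$, because $\Phi(-D-1)\le\varepsilon/2$. Moreover $\partial_z=\sqrt{2\pi}\,e^{\mu^2/2}\partial_\mu$ and $1/\varepsilon\le e^{CD^2}$. So $h$ and its first four derivatives in $z$ are bounded by $e^{CD^2}$, for a larger $C$. ∎

### Proof of Lemma 4

If the filling process were run to completion, the slots would be filled in a uniformly random order, independent of $B$. The skipped set is therefore a uniform subset of size $B$. Since $B$ is binomial, each slot is skipped independently with probability $\delta$.

Given the levels, Poisson splitting shows that the numbers of extra trajectories are independent $\mathrm{Poisson}(\lambda_g)$ variables. None of these choices depends on the trajectories collected during the virtual episode. Hence the slots return independent outputs.

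Fix a slot and write $P$, $Q$ and $\psi_j$ for its objects. By (3), it is kept, takes level $j$ and receives enough extra trajectories with probability $(1-\delta)r_js_j=2\delta a_j$. Given this event, its output lies in a measurable set $F$ with probability
$$P(F)+\tfrac12\,\mathbb E\Big[\psi_j(Y,Y_1,\dots,Y_{n_j})\big(\mathbb 1_F(Y')-\mathbb 1_F(Y)\big)\Big],$$
where $Y,Y',Y_1,Y_2,\dots$ are i.i.d. with law $P$. In all other cases a kept slot returns a sample of $P$.

Sum over the cases and apply (2). The interchange of sum and expectation is valid because $\sum_ja_j<\infty$. The output lies in $F$ with probability
$$\delta Q(F)+(1-\delta)P(F)+\delta\,\mathbb E\Big[\frac{dQ}{dP}(Y)\big(\mathbb 1_F(Y')-\mathbb 1_F(Y)\big)\Big].$$
The last expectation equals $P(F)-Q(F)$, so the total is $P(F)$. ∎

### Proof of Theorem 3

We bound the expected number of real episodes in one virtual episode. Recall that $\delta=1/(8\Lambda)$.

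*Step 1 of the algorithm.* It lasts at most $\kappa_G$ episodes on average. If $G<\delta^{-2}$, this is at most $\log^*\Lambda+C$ by Lemma 1.

If $G\ge\delta^{-2}$, Chebyshev's inequality gives $\mathbb P(B<G\delta/2)\le4/(G\delta)\le4/\sqrt G$. Since $B$ is independent of the filling process, Lemma 1(a) bounds the expected length by
$$1+\big(\log^*(2/\delta)+3\big)+\frac{4\kappa_G}{\sqrt G}\le\log^*\Lambda+C.$$

*Step 3 of the algorithm.* By (3) and $s_j\ge1/2$,
$$\mathbb EN=G(1-\delta)\sum_jr_j(2n_j+2)\le8\delta\Lambda G=G.\tag{6}$$
So this step lasts at most 2 episodes on average.

The numbers $a_j$ and $n_j$ do not depend on the policy. The numbers of plays of the slots are therefore exchangeable and independent of the requested policies. The mean of each is the expected number of real episodes, which is at most $\log^*\Lambda+C$. By Lemma 4 the virtual history has the correct law, and we conclude as in (5). ∎

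### A decoding lemma

The lower bounds of Theorems 2 and 4 share the following estimate.

**Lemma 5.** *Let $\theta$ be uniform on $\{\pm1\}^G$, let $s>0$, and let $1\le x\le\min\{\sqrt G,e^{s^2/2}/8\}$. Call a sign vector* close *if it differs from $\theta$ in at most $G/(4x)$ coordinates.*

*(a) If the $Y_i\sim\mathcal N(s\theta_i,1)$ are independent given $\theta$, their sign vector is close with probability at least $1-8/\sqrt G$.*

*(b) Suppose that, given some information, $u\ge G/x$ coordinates of $\theta$ are still i.i.d. uniform. Then a vector chosen from that information is close with conditional probability at most $e^{-\sqrt G/8}$.*

*Proof.* (a) Each sign is wrong with probability $\Phi(-s)\le e^{-s^2/2}\le1/(8x)$. The number of errors has mean and variance at most $G/(8x)$. By Chebyshev's inequality, it exceeds $G/(4x)$ with probability at most $8x/G\le8/\sqrt G$.

(b) A close vector makes at most $u/4$ errors on these $u$ coordinates. By Hoeffding's inequality this has probability at most $e^{-u/8}$, and $u\ge\sqrt G$. ∎

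### Proof of Theorem 2

*Upper bound.* Theorem 1 and Lemma 1 give $\log^*G+4$. Theorem 3 and Lemma 3(b) give $\log^*(e^{CD^2})+C\le\log^*D+O(1)$.

*Lower bound.* Put $x=\min\{\sqrt G,e^{D/2}/8\}$ and $K=\log^*x-2$. Then $K=\log^*\min\{G,D\}+O(1)$. Since the price is at least 1, we may assume $K\ge2$.

Draw $\theta$ as in Lemma 5, with $s=\sqrt D$. There are $G$ *probe* arms, and probe $i$ has mean $\sqrt D\,\theta_i$. There is also one *answer* arm for each sign vector. Its mean is $D$ if the vector is close, and 0 otherwise. The optimal mean is $D$.

A coordinated team pulls each probe once, at an expected cost of $GD$. It then plays the answer given by the observed signs. By Lemma 5(a), its Bayesian regret is at most $GD(1+8K/\sqrt G)$.

Fix an independent team, and consider a modified run in which every answer has mean 0. The real and modified runs can be coupled to agree until a close answer is pulled. In the modified run, the signs of unpulled probes are i.i.d. uniform given the past.

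By Lemmas 2 and 1(b), at least $G/x$ probes are still unpulled at the start of episode $K$, except with probability $4/\sqrt G$. In any episode that starts with this many unpulled probes, each agent pulls a close answer with probability at most $e^{-\sqrt G/8}$, by Lemma 5(b). Every other arm has gap at least $D-\sqrt D$. The ratio in (1) is therefore at least
$$K\,\frac{(1-D^{-1/2})\big(1-4/\sqrt G-KGe^{-\sqrt G/8}\big)}{1+8K/\sqrt G}.$$
The quantities $K/\sqrt D$, $K^2/\sqrt G$ and $K^2Ge^{-\sqrt G/8}$ are bounded by absolute constants. So the ratio is at least $K-O(1)$. ∎

### Proof of Theorem 4

*Upper bound.* If $m$ agents draw uniform slots, some slot stays empty with probability at most $Ge^{-m/G}$. So $m=\lceil G\log(GK/\eta)\rceil$ suffices.

For the other bound, take $\Lambda=e^{CD^2}$ from Lemma 3(b), put $\delta=\eta/(11\Lambda K)$, and define $r_j$ by (3). Give each slot two labels.

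- Its *base* label has rate $\log(1/\delta)$.
- The slot independently takes level $j$ with probability $r_j$. Its *extra* label then has rate $2n_j+2$. With no level, the rate is 0.

Agents draw labels with probability proportional to the rates. We use the first $N$ draws, where $N$ is Poisson with mean equal to the total rate. A slot is skipped if its base label is not drawn, and otherwise $Y^g$ is its first base trajectory. Outputs follow step 4 of Algorithm 2.

With unlimited draws, the slots are independent. Each is skipped with probability $\delta$ and corrected at level $j$ with probability $2\delta a_j$. By the computation in Lemma 4, the emulation is then exact. It remains to bound $\mathbb P(N>m)$.

The base draws are Poisson with mean $\mu=G\log(1/\delta)$. They exceed $3\mu$ with probability at most $e^{(e-1)\mu-3\mu}\le\delta$. As in (6), the extra draws have mean at most $8\delta\Lambda G/(1-\delta)\le10\delta\Lambda G$. They exceed $G$ with probability at most $10\delta\Lambda$. With $m=\lceil3\mu\rceil+G$, each episode thus fails with probability at most $11\delta\Lambda=\eta/K$. This gives $m\le CG(D^2+\log(K/\eta))$.

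*Lower bound.* Use Lemma 5 with $s=D$ and $x=\min\{\sqrt G,e^{D^2/2}/8\}$. There are $G$ arms, with means $D\theta_i$, and the coordinated team pulls each once in its first episode. Its sign vector is close with probability at least $1-8/\sqrt G$.

Suppose $m\le(G/2)\log(x/2)$. Under $m$ uniform draws, the number of unpulled arms has mean at least $Ge^{-2m/G}\ge2G/x$, and variance at most its mean. By Chebyshev's inequality and Lemma 2, every independent team leaves at least $G/x$ arms unpulled in its first episode, except with probability $2/\sqrt G$. By Lemma 5(b), its virtual sign vector is close with probability at most $2/\sqrt G+e^{-\sqrt G/8}$.

For some $\theta$, the total variation distance is therefore at least $1-10/\sqrt G-e^{-\sqrt G/8}$. This exceeds $1/2$ for large $G$. Hence $m>(G/2)\log(x/2)$, which is at least $cG\min\{\log G,D^2\}$ when $G,D\ge C$. ∎

### Proof of Theorem 5

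(i) Put $f(n)=n!/n^n$, with $f(0)=1$. Suppose $n$ agents independently play each action $a$ with probability $n_a/n$, where the $n_a$ are integers summing to $n$. They realize exactly the counts $(n_a)$ with probability $f(n)/\prod_af(n_a)$.

For a partition $\mathcal P$ of the agents, let $F(\mathcal P)$ be the product of $f$ over its block sizes. The ratio above is a probability, so refining a partition cannot decrease $F$. In particular $f(G)\le F\le1$.

Describe the coordinated team by the conditional law of its next joint action given the virtual history. One real episode makes one attempt at the next virtual episode. We maintain a matching between real and virtual agents under which matched agents have the same trajectory, starting by copying the initial states.

At step $h$, let $\mathcal P_h$ group the virtual agents by their trajectories. Sample their joint action, and let $\mathcal P_h'$ refine $\mathcal P_h$ by actions. For each block of $\mathcal P_h$, publish the empirical distribution of its virtual actions. The real agents realize the required counts in all blocks with probability $F(\mathcal P_h)/F(\mathcal P_h')$. If they do, rematch agents within blocks using only their actions, and copy the outcomes to the virtual agents. These outcomes are independent and have the correct laws. If they do not, abandon the attempt.

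Let $\mathbb Q$ be the correct conditional law of the virtual episode $\omega$. An attempt is completed with result $\omega$ according to the sub-probability measure $w(\omega)\,\mathbb Q(d\omega)$, where
$$w(\omega)=\prod_{h=1}^H\frac{F(\mathcal P_h)}{F(\mathcal P_h')}\ge\frac{F(\mathcal P_1)}{F(\mathcal P_H')}\ge f(G).$$
The first inequality holds because $\mathcal P_{h+1}$ refines $\mathcal P_h'$.

Accept a completed attempt with probability $f(G)/w(\omega)$, which can be computed from $\omega$. Each attempt is then accepted with probability exactly $f(G)$, and an accepted attempt has law $\mathbb Q$. Repeating until acceptance takes $1/f(G)=G^G/G!$ episodes on average.

(ii) Let $q$ and $L$ be large integers. Draw a secret $\theta$ uniformly from $\mathbb Z_q$. For each tuple $\mathbf u\in[L]^G$, independently given $\theta$, draw shares $\sigma_1(\mathbf u),\dots,\sigma_G(\mathbf u)\in\mathbb Z_q$ uniformly subject to $\sum_i\sigma_i(\mathbf u)=\theta$. An episode has three steps.

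1. From a fixed initial state, action $i\in[G]$ leads to state $(i,u)$, with $u$ uniform on $[L]$.
2. In state $(i,u)$, the agent names a tuple $\mathbf u$. The next state displays $\sigma_i(\mathbf u)$ if $u_i=u$, and is blank otherwise.
3. The agent guesses an element of $\mathbb Z_q$ and is paid 1 if it equals $\theta$.

A coordinated team assigns action $i$ to agent $i$. All agents then name the tuple of positions they reached. Their shares sum to $\theta$, so every agent is paid in every episode and the regret is zero.

Fix an independent team, and consider a modified run in which no reward is paid. It agrees with the real run until the first correct guess. Call an episode *spread* if its $G$ first actions are distinct. These actions are i.i.d. given the past, with some probabilities $p_1,\dots,p_G$. By the AM–GM inequality, an episode is spread with conditional probability $G!\prod_ip_i\le f(G)$. The index $\tau$ of the first spread episode therefore dominates a geometric variable of mean $1/f(G)$.

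Consider two events over the first $K$ episodes of the modified run.

- $E_1$: an agent lands in $(i,u_i)$ for some tuple $\mathbf u$ named in an earlier episode. A union bound gives $\mathbb P(E_1)\le(KG)^2/L$.
- $E_2$: an agent guesses $\theta$ while no tuple has had all its shares displayed. Any such history has a likelihood that does not depend on $\theta$, so $\mathbb P(E_2)\le KG/q$.

Off $E_1$, the shares of a tuple can be displayed only in the episode in which it is first named. Displaying all of them then requires a spread episode. So off $E_1\cup E_2$, no reward is paid in episodes $1,\dots,\min\{\tau-1,K\}$. The Bayesian regret is at least
$$G\Big(\mathbb E\min\{\tau-1,K\}-\frac{K^3G^2}{L}-\frac{K^2G}{q}\Big).$$
By the geometric domination, we can choose $K$, independently of the team, so that the expectation is at least $1/f(G)-1-\eta/2$. We then choose $L$ and $q$ large enough that the last two terms sum to at most $\eta/2$. ∎
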